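# Does Noise Insertion Reduce the Generalization Gap of SGD? An Exact Step-Size Threshold for Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Inserting noise into SGD shrinks a main term of its Gaussian approximation generalization bound. We ask whether it shrinks the generalization gap itself. We study the limit law of SGD on quadratic losses with bounded, uniformly positive definite Hessians, under i.i.d. additive noise that is independent of the data.

The answer is governed by a critical step size $\alpha_*(H)$. It solves an explicit equation in the eigenvalues of the Hessian $H$, and is asymptotic to $\frac{\pi^2}{2}\lambda_{\min}(H)/(\operatorname{tr}H)^2$ as the effective rank grows. Suppose the original gradient noise does not depend on the iterate, and the step size is at most $\alpha_*$ throughout the convex hull of the Hessians. Then no inserted covariance lowers the expected gap, at any sample size. For minibatch SGD with any batch size, the same holds below $\alpha_*(H)$ when the Hessians lie near $H$. If $H$ has simple spectrum, the conclusion fails for suitable data at every stable step size above $\alpha_*(H)$. We also give examples in which momentum or multiplicative insertion lowers the gap at arbitrarily small step sizes.

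## 1 Introduction

Yang, Chen and Mo [1] bound the gap $L(P)-L_S(P)$ of the limit law $P$ of SGD by passing to a Gaussian approximation. Their Kullback–Leibler estimate contains the term $(\theta_S^*-\theta^*)^\top\Sigma^{-1}(\theta_S^*-\theta^*)$. Their Proposition 5 shows how additive and multiplicative noise insertion enlarge the limiting covariance, which makes this term smaller.

A smaller upper bound need not mean a smaller gap. So we ask, in the same quadratic model: **can inserted noise reduce the expected gap?** For additive insertion we find the exact step size at which this becomes possible (Theorem 1). We also show that the isotropic insertion of [1] strictly increases the gap whenever the Hessians vary and the step size is below the inverse of the largest curvature. Minibatch SGD behaves in the same way under a smaller, dimension-free step-size bound (Theorem 2).

**Related work.** Upper bounds that improve with the noise level appear in [2, 3], and Wang et al. [4] optimize such a bound over the noise covariance. These bounds assume bounded or sub-Gaussian losses and do not determine how the gap changes.

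The expected gap of a Gibbs law is nonnegative [5], but SGD with anisotropic noise generally does not have a Gibbs limit. Gomez-Uribe [6] proves positivity of a modified gap and studies the role of SGD noise through a diffusion approximation. Negative gaps are known for one-pass SGD on general convex losses [7].

The closest exact result is the inequality $\mathbb E\operatorname{tr}(HH_S^{-1})\ge p$, which follows from [8] and was used by Rosset and Tibshirani [9] for least squares. It settles our question for isotropic noise as the step size tends to zero. We treat every covariance, finite step sizes and minibatch sampling.

Two tools are borrowed: the replace-one identity of stability theory [10] and Clark's quadrature formula [11]. Solving extremal problems by quadrature is a classical idea; see [12] for a recent use on the circle.

## 2 Setting

The loss $\ell(\theta,z)$ is a quadratic polynomial in $\theta\in\mathbb R^p$ with integrable coefficients and Hessian $H_z$. The sample $S=(z_1,\dots,z_n)$ is i.i.d. The population risk $L$ and the empirical risk $L_S$ have Hessians $H$ and $H_S$. For a law $P$, write $L(P)=\int L\,dP$. Matrix norms are operator norms unless marked otherwise.

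Let $\mathcal K$ be the closed convex hull of the support of $H_z$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues that occur in $\mathcal K$. Throughout, with step size $\alpha>0$, we assume

$$0<\lambda\le\Lambda<2/\alpha .$$

Ridge regression with bounded features is an example.

We consider two dynamics:

$$\theta_{t+1}=\theta_t-\alpha\big(\nabla L_S(\theta_t)+u_t+\eta_t\big),\tag{U}$$

$$\theta_{t+1}=\theta_t-\alpha\Big(\frac1b\sum_{i\in B_t}\nabla\ell(\theta_t,z_i)+\eta_t\Big).\tag{M}$$

Dynamic (U) is the time-homogeneous form of the model in [1]. Given $S$, the $u_t$ are i.i.d., bounded and centered. Dynamic (M) is minibatch SGD, where each $B_t$ consists of $b$ fresh independent uniform indices. We label (U) by $b=\infty$.

The inserted noises $\eta_t$ are i.i.d., centered, have covariance $C$, and are independent of the sample, the batches and the $u_t$. Given $S$, both dynamics are contractions and converge in 2-Wasserstein distance to a law $P_C$. Define

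$$\Delta(C)=\mathbb E_S\big[(L-L_S)(P_C)-(L-L_S)(P_0)\big],\qquad \Delta_{\rm train}(C)=\mathbb E_S\big[L_S(P_C)-L_S(P_0)\big].$$

Insertion reduces the expected gap exactly when $\Delta(C)<0$. Because the loss is quadratic, both quantities are unchanged if each law is replaced by the Gaussian with the same mean and covariance.

## 3 Main Results

For $K\succ0$ with eigenvalues $h_1\le\dots\le h_p$, and for $0<\alpha<2/h_p$, set

$$k_j=\frac{\alpha h_j}{2-\alpha h_j},\qquad \Phi(\alpha,K)=\arctan\sqrt{k_1}+\sum_{j=1}^p\arctan\frac{k_j}{\sqrt{k_1}} .$$

**Proposition 1.**

(1) The equation $\Phi(\alpha,K)=\pi/2$ has a unique solution $\alpha_*(K)$, and $\alpha_*(K)\le1/h_p$.

(2) As the effective rank $r=\operatorname{tr}K/h_p$ tends to infinity, uniformly in $p$ and $K$,

$$\alpha_*(K)=\Big(\frac{\pi^2}{2}+O(1/r)\Big)\frac{h_1}{(\operatorname{tr}K)^2}.$$

For $p=1$ we get $\alpha_*=1/h_1$. For $p=2$ the equation reads $k_1+2k_2=1$.

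**Theorem 1 (exact threshold).**

(1) Suppose $\alpha\le\alpha_*(K)$ for all $K\in\mathcal K$. Then for (U), $\Delta(C)\ge0$ for every $n$ and every $C\succeq0$. If the step-size inequality is strict on $\mathcal K$, the same holds for (M) for all $b\ge b_0$, where $b_0$ does not depend on $n$ or $C$.

(2) Let $H\succ0$ and $\alpha<\alpha_*(H)$. There is a neighborhood of $H$ such that every data distribution with Hessians in it has $\Delta(C)\ge0$ for all $n$, all $1\le b\le\infty$ and all $C\succeq0$.

(3) Let $H\succ0$ have distinct eigenvalues, and let $\alpha_*(H)<\alpha<2/\|H\|$. There is a rank-one $C$ with the following property. Every neighborhood of $H$ contains the Hessians of a two-point data distribution with mean Hessian $H$ for which $\Delta(C)<0$ for all $n$ and all $1\le b\le\infty$.

The examples in (3) are linear regressions with zero labels and a fixed quadratic penalty. For (M) they have $P_0=\delta_0$, so insertion makes the expected test risk strictly smaller than the expected training risk.

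The next theorem gives explicit conditions that do not require the Hessians to be close together. Put $\kappa=\Lambda/\lambda$ and $\tau=\max_{K\in\mathcal K}\operatorname{tr}K$.

**Theorem 2.** Let $\alpha\Lambda\le1$, $n\ge1$ and $1\le b\le\infty$.

(1) If $\alpha\le\frac{\lambda}{8\tau^2}\min\{1,\frac{b}{12\kappa^3}\}$, then $\Delta(C)\ge0$ for all $C\succeq0$.

(2) Suppose $H_z$ is not almost surely constant, and $\sigma^2I\preceq C\preceq\chi\sigma^2I$ with $\sigma>0$. Then $\Delta(C)>0$ provided that

$$\alpha\Lambda<\big[1+4\kappa\chi(1+4\kappa^3/b)\big]^{-1}.$$

For (U) with $C=\sigma^2I$, the condition $\alpha\Lambda<1$ suffices.

(3) For every $C\succeq0$,

$$\Delta(C)\ge-\frac{2\kappa\,\alpha\Lambda}{n}\Big(1+\frac{4\kappa^3}{b}\Big)\Delta_{\rm train}(C).$$

Part (3) limits what can be gained above the threshold. At fixed $\kappa$, the gap falls by at most an $O(\alpha\Lambda/n)$ fraction of the added training risk.

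Two changes to the algorithm allow a reduction at arbitrarily small step sizes.

**Proposition 2.**

(1) *Momentum.* Add $\beta(\theta_t-\theta_{t-1})$ to the right side of (U), where $0\le\beta<1$. Let $p\ge2$ and $H_z=xx^\top+\lambda_0I$ with $\lambda_0>0$. Here $x=(\pm\sqrt{f_1},\dots,\pm\sqrt{f_p})$ has independent uniform signs, and $0<f_1\le\dots\le f_{p-1}<f_p$. Put $h_i=f_i+\lambda_0$, $a_i=1+\beta-\alpha h_i$ and $C=e_pe_p^\top$. Then

$$\lim_{n\to\infty}\frac{n\,\Delta(C)}{\Delta_{\rm train}(C)}=\frac{2\alpha f_p}{h_p}\sum_{i<p}f_i\,\frac{(1-\beta)^2a_p-\alpha\beta(h_p-h_i)}{N_i},$$

where $N_i=\beta(a_i-a_p)^2+(1-\beta)^2\big((1+\beta)^2-a_ia_p\big)>0$.

The limit is negative if $\alpha\beta(h_p-h_{p-1})>2(1-\beta)^2$. As $\beta\to1$ it tends to $-\frac{2f_p}{h_p}\sum_{i<p}\frac{f_i}{h_p-h_i}$, which does not depend on $\alpha$.

(2) *Multiplicative insertion.* Let $p=b=1$, $n=2$ and $\ell=\frac h2(\theta-y)^2$, with $(h,y)$ uniform on $\{1,2\}\times\{\pm1\}$. In (M), drop $\eta_t$ and multiply the gradient by independent i.i.d. factors $\gamma_t$ of mean one. The expected gap is then strictly decreasing in $\mathbb E\gamma_t^2$ on the range $\alpha\,\mathbb E\gamma_t^2<1$.

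## 4 Supporting Lemmas

The threshold comes from a sharp inequality for exponential sums. We use the convention $0^0=1$.

**Lemma 1.** Let $a_0,\dots,a_p\in(-1,1)$ and $k_j=(1-a_j)/(1+a_j)$. Let $\nu>0$ be the unique solution of $\sum_{j=0}^p\arctan(k_j/\nu)=\pi/2$. Every sequence $w_t=\sum_{j=1}^pc_ja_j^t$ with real $c_j$ satisfies

$$q_{a_0}(w):=\sum_{l,t\ge0}a_0^l\,w_{t+l+1}w_t\ \ge\ \mu\sum_{t\ge0}w_t^2,\qquad \mu=\frac{(1+k_0)(k_0-\nu^2)}{2(k_0^2+\nu^2)} .$$

If $a_1,\dots,a_p$ are distinct, equality holds for some $w\ne0$.

For $0\prec K\prec(2/\alpha)I$, write $A=I-\alpha K$ and $a_j=1-\alpha h_j$. The two definitions of $k_j$ then agree. Let $\nu_i$ and $\mu_i$ be the constants of Lemma 1 for the choice $a_0=a_i$. Set $m(K)=\min_i\mu_i$, which is continuous in $K$. For symmetric $D$ and $C'\succeq0$, define

$$\mathcal R(X)=\sum_{t\ge0}A^tXA^t,\qquad Q_K(D,C')=\operatorname{tr}\big(\mathcal R(D)\,D\,\mathcal R(C')\,A\big).$$

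**Lemma 2.**

(1) $Q_K(D,C')\ge m(K)\operatorname{tr}(D\mathcal R(C')D)$.

(2) If $\alpha\le\alpha_*(K)$, then $m(K)\ge0$. If $\alpha<\alpha_*(K)$, then $m(K)>0$.

(3) If $\alpha>\alpha_*(K)$ and $K$ has distinct eigenvalues, then $Q_K(eg^\top+ge^\top,vv^\top)<0$ for some vectors $e,g,v$.

(4) If $\alpha h_p\le1$, then $m(K)\ge-1$. If $\alpha\le h_1/(8(\operatorname{tr}K)^2)$, then $m(K)\ge h_1/(24\alpha(\operatorname{tr}K)^2)$.

To connect $Q_K$ with the gap, let $H_i=H_{z_i}$, let $H_0$ be the Hessian of a fresh data point, and put $D=H_0-H_1$. For $s\in[0,1]$, let $H_1^s=H_1+sD$ and $H_i^s=H_i$ for $i\ge2$. Define

$$K_s=\frac1n\sum_{i=1}^nH_i^s\in\mathcal K,\qquad G_i=H_i^s-K_s,\qquad A=I-\alpha K_s,$$

$$\mathcal V(X)=\frac{\alpha^2}{bn}\sum_{i=1}^nG_iXG_i,\qquad \mathcal T(X)=X-AXA-\mathcal V(X).$$

**Lemma 3.** The operator $\mathcal T$ is invertible, and its inverse preserves positive semidefiniteness. With $\Sigma_s=\mathcal T^{-1}(\alpha^2C)$ and $U=\mathcal T^{-1}(D)$,

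$$\Delta(C)=\frac{\alpha}{2n}\int_0^1\mathbb EJ_s\,ds,\qquad J_s=\operatorname{tr}(UD\Sigma_sA)-\frac\alpha b\operatorname{tr}(UD\Sigma_sG_1).$$

Moreover, $\Delta_{\rm train}(C)=\frac12\mathbb E\operatorname{tr}(H_S\Sigma_0)$.

Put $C_s=\alpha^2C+\mathcal V(\Sigma_s)\succeq0$, so that $\Sigma_s=\mathcal R(C_s)$. When $b=\infty$, we have $J_s=Q_{K_s}(D,C_s)$ exactly. The last lemma bounds the error for finite $b$. Let $\delta$ be the diameter of $\mathcal K$, and set

$$\rho=\frac\delta\lambda,\qquad \epsilon_b=\frac{2\rho(1+\rho)(1+2\rho)}{b}\le\frac{4\kappa^3}b,\qquad X_s=\big(\mathbb E\operatorname{tr}(D\Sigma_sD)\big)^{1/2}.$$

**Lemma 4.** If $\alpha\Lambda\le1$, then $\big|\mathbb EJ_s-\mathbb EQ_{K_s}(D,C_s)\big|\le\epsilon_bX_s^2$.

## Proof of Proposition 1

*Proof.* (1): Each $k_j$ is strictly increasing in $\alpha$, and the ratio

$$\frac{k_j}{k_1}=\frac{h_j(2-\alpha h_1)}{h_1(2-\alpha h_j)}$$

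is nondecreasing. Hence $k_j/\sqrt{k_1}=\sqrt{k_j}\sqrt{k_j/k_1}$ is strictly increasing, and so is $\Phi$. Also $\Phi\to0$ as $\alpha\to0$. At $\alpha=1/h_p$ we have $k_p=1$, so

$$\Phi\ge\arctan\sqrt{k_1}+\arctan(1/\sqrt{k_1})=\pi/2.$$

(2): Write $\alpha=c\,h_1/(\operatorname{tr}K)^2$ with $0<c\le10$. Then $\alpha h_p\le10/r^2$, which gives

$$\frac{k_j}{\sqrt{k_1}}=\sqrt{\frac c2}\,\frac{h_j}{\operatorname{tr}K}\big(1+O(r^{-2})\big).$$

Each of these numbers is $O(1/r)$, including $\sqrt{k_1}$, which is the case $j=1$. Therefore $\Phi=\sqrt{c/2}+O(1/r)$, uniformly in $c$. By monotonicity, the solution of $\Phi=\pi/2$ has $c=\pi^2/2+O(1/r)$. □

## Proof of Lemma 1

*Proof.* Consider the Blaschke product and its model space,

$$\Theta(\zeta)=\prod_{j=0}^p\frac{\zeta-a_j}{1-a_j\zeta},\qquad \mathcal M=\Big\{\frac{R(\zeta)}{\prod_{j=0}^p(1-a_j\zeta)}:\deg R\le p\Big\}.$$

Give $\mathcal M$ the inner product of normalized arc length on the unit circle.

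For $|\xi|=1$, the equation $\Theta(\zeta)=\xi$ has $p+1$ distinct solutions on the circle, which we call nodes. Clark's formula [11] states that

$$\langle F_1,F_2\rangle=\sum_{\Theta(\zeta)=\xi}\frac{F_1(\zeta)\overline{F_2(\zeta)}}{|\Theta'(\zeta)|}\qquad(F_1,F_2\in\mathcal M).\tag{1}$$

It holds because the reproducing kernels $(1-\bar\xi\Theta(\cdot))/(1-\bar\zeta\,\cdot)$ at the nodes form an orthogonal basis of $\mathcal M$, with squared norms $|\Theta'(\zeta)|$.

Let $W(\zeta)=\sum_tw_t\zeta^t$. Then $W=R/\prod_{j=1}^p(1-a_j\zeta)$ with $\deg R\le p-1$. So both $W$ and $\zeta W/(1-a_0\zeta)$ belong to $\mathcal M$. By Parseval's identity their inner product is $q_{a_0}(w)$. Applying (1) and taking real parts, we obtain

$$q_{a_0}(w)=\sum_{\Theta(\zeta)=\xi}\frac{|W(\zeta)|^2}{|\Theta'(\zeta)|}\operatorname{Re}\frac{\zeta}{1-a_0\zeta},\qquad \sum_tw_t^2=\sum_{\Theta(\zeta)=\xi}\frac{|W(\zeta)|^2}{|\Theta'(\zeta)|}.\tag{2}$$

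Parametrize the circle by $\zeta=(1+iy)/(1-iy)$ with $y\in\mathbb R\cup\{\infty\}$. Direct substitution gives

$$\Theta=\prod_{j=0}^p\frac{k_j+iy}{k_j-iy},\qquad \operatorname{Re}\frac{\zeta}{1-a_0\zeta}=\frac{(1+k_0)(k_0-y^2)}{2(k_0^2+y^2)}.\tag{3}$$

The second expression decreases in $|y|$ and equals $\mu$ at $|y|=\nu$.

The argument of $\Theta$ is $2\sum_j\arctan(y/k_j)$, which is strictly increasing. Along the arc from $y=\nu$ through $\infty$ to $y=-\nu$, it increases by $4\sum_j\arctan(k_j/\nu)=2\pi$.

Choose $\xi$ to be the value of $\Theta$ at $y=\nu$. Then $y=\pm\nu$ are nodes, and the other $p-1$ nodes satisfy $|y|<\nu$. The inequality now follows from (2).

For equality, note that $\xi$ is real, since $\Theta$ takes this value at two conjugate points. The other $p-1$ nodes are therefore closed under conjugation. Let $R$ be the monic real polynomial with exactly these zeros. When $a_1,\dots,a_p$ are distinct, the linear map $c\mapsto R$ is injective, and hence onto the real polynomials of degree at most $p-1$. So this $R$ comes from some $w\neq0$. Only the nodes $y=\pm\nu$ contribute to (2), and equality holds. □

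## Proof of Lemma 2

*Proof.* Work in an orthonormal eigenbasis $e_1,\dots,e_p$ of $K$.

(1): By linearity we may take $C'=vv^\top$. Put $w^{(i)}_t=(DA^tv)_i=\sum_jD_{ij}v_ja_j^t$. Then

$$Q_K(D,vv^\top)=\sum_{l,t\ge0}\big\langle DA^{t+l+1}v,\ A^lDA^tv\big\rangle=\sum_{i=1}^pq_{a_i}(w^{(i)}).\tag{4}$$

Also $\operatorname{tr}(D\mathcal R(vv^\top)D)=\sum_{i,t}(w_t^{(i)})^2$. Apply Lemma 1 to each $i$.

(2): Let $\Psi(x)=\arctan x+\sum_{j=1}^p\arctan(k_j/x)$. The sum defining $\nu_i$ decreases in $\nu$ and equals $\Psi(\sqrt{k_i})$ at $\nu=\sqrt{k_i}$. Hence $\mu_i$ has the sign of $\pi/2-\Psi(\sqrt{k_i})$. Note that $\Psi(\sqrt{k_1})=\Phi(\alpha,K)$.

If $\alpha\le\alpha_*(K)$, then $k_p\le1$ by Proposition 1. For $0<x\le\sqrt{k_p}$,

$$\Psi'(x)\le\frac1{1+x^2}-\frac{k_p}{x^2+k_p^2}=-\frac{(k_p-x^2)(1-k_p)}{(1+x^2)(x^2+k_p^2)}\le0 .$$

Thus $\Psi(\sqrt{k_i})\le\Phi\le\pi/2$ for every $i$. The last inequality is strict when $\alpha<\alpha_*(K)$.

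(3): Now $\Phi>\pi/2$, so $\mu_1<0$. Lemma 1 provides $w_t=\sum_jc_ja_j^t$ with $q_{a_1}(w)<0$. For $\varepsilon>0$, take

$$e=e_1,\qquad g=\frac{c_1}2e_1+\varepsilon\sum_{j\ge2}c_je_j,\qquad v=e_1+\frac1\varepsilon\sum_{j\ge2}e_j .$$

For $D=eg^\top+ge^\top$, we get $w^{(1)}=w$ and $w_t^{(i)}=\varepsilon c_ia_1^t$ for $i\ge2$. By (4), $Q_K(D,vv^\top)=q_{a_1}(w)+O(\varepsilon^2)$. This is negative for small $\varepsilon$.

(4): If $\alpha h_p\le1$, then $k_i\le1$ and $\mu_i\ge-(1+k_i)/2\ge-1$.

Under the second hypothesis we also have $\alpha h_p\le1$, so $\alpha h_j/2\le k_j\le\alpha h_j$. Since $\arctan x\le x$,

$$\nu_i\le\frac2\pi\Big(k_i+\sum_jk_j\Big)\le\frac4\pi\alpha\operatorname{tr}K .$$

Therefore $\nu_i^2\le2\alpha^2(\operatorname{tr}K)^2\le\alpha h_1/4$. It follows that $k_i-\nu_i^2\ge\alpha h_1/4$ and $k_i^2+\nu_i^2\le3\alpha^2(\operatorname{tr}K)^2$. Substituting into the formula for $\mu_i$ gives the bound. □

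## Proof of Lemma 3

*Proof.* For a random batch $B$, let

$$A_B=I-\frac\alpha b\sum_{i\in B}H_i^s=A-\frac\alpha b\sum_{i\in B}G_i .$$

For $b=\infty$, let $A_B=A$. The sampled $G_i$ are independent and centered, so

$$\mathcal T(X)=X-\mathbb E_B[A_BXA_B].$$

We have $\|A_B\|\le\max\{1-\alpha\lambda,\ \alpha\Lambda-1\}<1$. Hence $\mathcal T^{-1}$ is given by a Neumann series. It preserves positive semidefiniteness and is self-adjoint for the trace inner product.

Run the algorithm with and without insertion, from the same point and with the same batches or the same $u_t$. The difference of the two runs obeys

$$d_{t+1}=A_{B_t}d_t-\alpha\eta_t\tag{5}$$

with $s=0$. Its second moment given $S$ converges to $\Sigma_0$.

Conditionally on the sample and on the batches or the $u_t$, the run without insertion is deterministic and $d_t$ is centered. So all cross terms vanish, and

$$\Delta(C)=\tfrac12\mathbb E\operatorname{tr}\big((H-H_S)\Sigma_0\big),\qquad \Delta_{\rm train}(C)=\tfrac12\mathbb E\operatorname{tr}(H_S\Sigma_0).\tag{6}$$

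The matrix $\Sigma_0$ is a symmetric function of $H_1,\dots,H_n$ and is independent of $H_0$. Thus $\Delta(C)=\frac12\mathbb E\operatorname{tr}(D\Sigma_0)$. Exchanging $H_0$ and $H_1$ gives $\Delta(C)=-\frac12\mathbb E\operatorname{tr}(D\Sigma_1)$. Averaging the two,

$$\Delta(C)=-\frac14\int_0^1\mathbb E\operatorname{tr}(D\dot\Sigma_s)\,ds .$$

Differentiate $\mathcal T(\Sigma_s)=\alpha^2C$ in $s$. We have $\dot A=-\alpha D/n$ and $\dot G_i=(\mathbf 1_{i=1}-1/n)D$. Using $\sum_iG_i=0$,

$$\mathcal T(\dot\Sigma_s)=-\frac\alpha n(D\Sigma_sA+A\Sigma_sD)+\frac{\alpha^2}{bn}(D\Sigma_sG_1+G_1\Sigma_sD).$$

By self-adjointness, $\operatorname{tr}(D\dot\Sigma_s)=\operatorname{tr}(U\,\mathcal T(\dot\Sigma_s))=-\frac{2\alpha}nJ_s$. □

## Proof of Lemma 4

*Proof.* Let $b<\infty$. For a symmetric matrix $Y$ depending on $H_0,\dots,H_n$, put

$$|Y|_s=\|Y\Sigma_s^{1/2}\|_F,\qquad [Y]_s=(\mathbb E|Y|_s^2)^{1/2}.$$

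In this notation $X_s=[D]_s$.

**Claim.** $[G_i]_s\le2(1+2\rho)X_s$ for every $i$.

*Proof of claim.* Let $d^s$ and $d^0$ be the stationary solutions of (5) at parameters $s$ and $0$, driven by the same batches and noises. Then $[Y]_s=\|Yd_t^s\|_{L^2}$. Let $\omega_t\in[0,1]$ be the fraction of $B_t$ equal to the index $1$. With $A_{B_t}$ taken at parameter $0$,

$$d^0_{t+1}-d^s_{t+1}=A_{B_t}(d_t^0-d_t^s)+\alpha s\,\omega_tDd_t^s .$$

Since $\|A_{B_t}\|\le1-\alpha\lambda$, stationarity gives $\|d_t^0-d_t^s\|_{L^2}\le X_s/\lambda$. Consequently,

$$\big|[Y]_s-[Y]_0\big|\le\rho X_s\qquad\text{whenever }\|Y\|\le\delta .$$

By symmetry of the sample, $[H_i-H_0]_0=[D]_0\le(1+\rho)X_s$. Hence $[H_i^s-H_0]_s\le(1+2\rho)X_s$ for $i\ge2$. The same bound holds for $i=1$, because $H_1^s-H_0=-(1-s)D$. The claim follows from

$$G_i=(H_i^s-H_0)-\frac1n\sum_j(H_j^s-H_0).$$

We return to the lemma. Since $U=\mathcal R(D)+\mathcal R(\mathcal V(U))$,

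$$J_s-Q_{K_s}(D,C_s)=\frac{\alpha^2}{bn}\sum_{i=1}^n\sum_{l\ge0}\operatorname{tr}\big(UG_iA^lD\,\Sigma_s\,A^{l+1}G_i\big)-\frac\alpha b\operatorname{tr}(UD\Sigma_sG_1).$$

We use three estimates:

- The Neumann series gives $\|U\|\le\delta/(1-(1-\alpha\lambda)^2)\le\rho/\alpha$.
- We have $\|G_i\|\le\delta$ and $\sum_l\|A^l\|\le1/(\alpha\lambda)$.
- Since $\Sigma_s-A\Sigma_sA=C_s\succeq0$, we have $A^{l+1}\Sigma_sA^{l+1}\preceq\Sigma_s$. Hence $\|G_iA^{l+1}\Sigma_s^{1/2}\|_F\le|G_i|_s$.

Split $\Sigma_s=\Sigma_s^{1/2}\Sigma_s^{1/2}$ and apply Cauchy–Schwarz to each trace:

$$|J_s-Q_{K_s}(D,C_s)|\le\frac{|D|_s}b\Big(\frac{\rho^2}n\sum_i|G_i|_s+\rho\,|G_1|_s\Big).$$

Take expectations, and use Cauchy–Schwarz together with the claim. □

## Proof of Theorem 1

*Proof.* When $\alpha\Lambda\le1$, Lemmas 2(1), 3 and 4 give

$$\Delta(C)\ge\frac\alpha{2n}\Big(\min_{K\in\mathcal K}m(K)-\epsilon_b\Big)\int_0^1X_s^2\,ds.\tag{7}$$

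(1): Proposition 1 gives $\alpha\Lambda\le1$. By Lemma 2(2), $m\ge0$ on $\mathcal K$, and $\epsilon_\infty=0$. This proves the statement for (U). Under the strict hypothesis, compactness gives $\min_{\mathcal K}m>0$. Since $\epsilon_b=\epsilon_1/b$, we may take $b_0=\epsilon_1/\min_{\mathcal K}m$.

(2): Here $m(H)>0$ and $\alpha\|H\|<1$. Suppose $\mathcal K$ lies in a sufficiently small ball around $H$. Then $\alpha\Lambda\le1$, $m\ge m(H)/2$ on $\mathcal K$, and $\epsilon_b\le\epsilon_1\le m(H)/2$. Apply (7).

(3): Take $e,g,v$ from Lemma 2(3) with $K=H$. Put $D_0=eg^\top+ge^\top$ and $C=vv^\top$. Let $H_z=H\pm\varepsilon D_0$ with equal probabilities, and let $\ell(\theta,z)=\frac12\theta^\top H_z\theta$. For small $\varepsilon$, the assumptions of Section 2 hold.

This is linear regression with zero labels, features $\sqrt\varepsilon(e\pm g)$, and the penalty matrix $H-\varepsilon(ee^\top+gg^\top)\succ0$.

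With probability $1/2$ we have $D=0$ and $J_s=0$. Otherwise $D=\pm2\varepsilon D_0$. Uniformly in $s$, $n$, $b$ and the sample,

$$K_s=H+O(\varepsilon),\qquad G_i=O(\varepsilon),\qquad \mathcal V=O(\varepsilon^2).$$

So on the event $D\ne0$, with the same uniformity,

$$\frac{J_s}{4\varepsilon^2}\longrightarrow\alpha^2Q_H(D_0,vv^\top)<0\qquad(\varepsilon\to0).$$

By Lemma 3, every sufficiently small $\varepsilon$ gives $\Delta(C)<0$ for all $n$ and $b$ at once. □

## Proof of Theorem 2

*Proof.* (1): By Lemma 2(4) and the hypothesis,

$$\min_{\mathcal K}m\ge\frac{\lambda}{24\alpha\tau^2}\ge\frac{4\kappa^3}b\ge\epsilon_b.$$

Apply (7).

(2): Write $C_s=\alpha^2\sigma^2I+C''$ with $C''\succeq0$, and let $\Sigma'=\mathcal R(\alpha^2\sigma^2I)$. In an eigenbasis of $K_s$ the matrix $\Sigma'$ is diagonal, and

$$Q_{K_s}(D,\alpha^2\sigma^2I)=\sum_{i,j}\frac{a_j}{1-a_ia_j}D_{ij}^2\Sigma'_{jj}\ge\frac{1-\alpha\Lambda}{2\alpha\Lambda}\operatorname{tr}(D\Sigma'D).\tag{8}$$

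We have $D\ne0$ with positive probability. For (U) with $C=\sigma^2I$ we also have $C''=0$, so (8) and Lemma 3 settle that case.

In general, $\Sigma'\succeq\frac{\alpha\sigma^2}{2\Lambda}I$, while the Neumann series gives $\Sigma_s\preceq\frac{\alpha\chi\sigma^2}{\lambda}I$. Hence $\Sigma'\succeq\Sigma_s/(2\kappa\chi)$. Parts (1) and (4) of Lemma 2 give $Q_{K_s}(D,C'')\ge-\operatorname{tr}(D\Sigma_sD)$. Combining these facts with (8) and Lemma 4,

$$\mathbb EJ_s\ge\Big(\frac{1-\alpha\Lambda}{4\kappa\chi\,\alpha\Lambda}-1-\frac{4\kappa^3}b\Big)X_s^2 .$$

The bracket is positive by hypothesis, and $X_s>0$ because $\Sigma_s\succ0$.

(3): The Neumann series gives $\operatorname{tr}\Sigma_s\le\alpha\operatorname{tr}C/\lambda$. Since $\|D\|\le\Lambda$, we get $X_s^2\le\kappa\Lambda\,\alpha\operatorname{tr}C$.

At $s=0$ we have $I-A^2\preceq2\alpha H_S$, so

$$2\alpha\operatorname{tr}(H_S\Sigma_0)\ge\operatorname{tr}(\Sigma_0-A\Sigma_0A)\ge\alpha^2\operatorname{tr}C.$$

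Thus $\Delta_{\rm train}(C)\ge\alpha\operatorname{tr}C/4$, and $X_s^2\le4\kappa\Lambda\,\Delta_{\rm train}(C)$. Insert this and $m\ge-1$ into (7). □

## Proof of Proposition 2

*Proof.* (1) Momentum: Define polynomials $g_t$ by

$$\sum_{t\ge0}g_t(h)\zeta^t=\frac1{1-(1+\beta-\alpha h)\zeta+\beta\zeta^2}.$$

The recursion is stable, because $0<\alpha h<2(1+\beta)$ on $[\lambda,\Lambda]$. The coupling that proved (6) applies, with $\Sigma_0=\Sigma(H_S)$ and

$$\Sigma(K)=\alpha^2\sum_{t\ge0}g_t(K)\,C\,g_t(K).$$

This function is smooth near $\mathcal K$, since it is a block of the solution of a nonsingular Lyapunov equation.

Let $E=H_S-H$. It has mean zero and zero diagonal. Also $\mathbb EE_{ip}^2=f_if_p/n$ for $i<p$, and $\mathbb E\|E\|^3=O(n^{-3/2})$. The derivative of $g_t(K)e_p$ at $K=H$ in the direction $E$ is

$$\sum_{i<p}E_{ip}\,\frac{g_t(h_i)-g_t(h_p)}{h_i-h_p}\,e_i .$$

Put $\Gamma_i=\sum_tg_t(h_i)g_t(h_p)$. A Taylor expansion in (6) gives

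$$n\Delta(C)\to\alpha^2\sum_{i<p}f_if_p\,\frac{\Gamma_i-\Gamma_p}{h_p-h_i},\qquad \Delta_{\rm train}(C)\to\frac{\alpha^2h_p\Gamma_p}2 .\tag{9}$$

Let $r_1,r_2$ be the roots of $r^2-a_ir+\beta$, and let $r_1',r_2'$ be the corresponding roots for $a_p$. Then $g_t(h_i)=(r_1^{t+1}-r_2^{t+1})/(r_1-r_2)$. Summing geometric series, and using continuity at double roots,

$$\Gamma_i=\frac{1-r_1r_2r_1'r_2'}{\prod_{k,l}(1-r_kr_l')}=\frac{1-\beta^2}{N_i}.$$

Here $N_i>0$ because $|a_i|,|a_p|<1+\beta$. Consequently,

$$\frac{\Gamma_i-\Gamma_p}{\Gamma_p}=\frac{N_p-N_i}{N_i}=\frac{\alpha(h_p-h_i)\big[(1-\beta)^2a_p-\alpha\beta(h_p-h_i)\big]}{N_i}.$$

Substituting into (9) proves the formula. The sign condition follows from $a_p<2$. The limit as $\beta\to1$ follows from $N_i\to\alpha^2(h_p-h_i)^2$.

(2) Multiplicative insertion: Put $x=\alpha\,\mathbb E\gamma_t^2<1$. For every sample the recursion contracts in mean square, and its stationary mean is the empirical minimizer. So the only part of the gap that depends on $x$ is $\frac12(H-H_S)V$, where $V$ is the stationary variance.

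We have $H-H_S=0$ unless both data points have the same curvature $h$. In that case,

$$V=(1-2\alpha h+\alpha xh^2)V+\alpha xh^2\,\frac{(y_1-y_2)^2}4 .$$

Averaging over the labels gives $\mathbb E[V\mid h]=\dfrac{xh}{2(2-xh)}$.

The cases $h=1$ and $h=2$ each have probability $1/4$, with $H-H_S=1/2$ and $-1/2$ respectively. The expected gap therefore equals a constant minus

$$\frac{x}{32(1-x)(2-x)},$$

and this fraction is strictly increasing on $(0,1)$. □
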